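\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ds}{\operatorname{ds}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp convergence times for weight-balanced and doubly stochastic digraphs without self-loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case speed of averaging on a fixed directed graph whose vertices need not have self-loops. Consider a strongly connected aperiodic digraph with $n$ vertices, and let $\kappa\le n$ be the number of components of its row--column bipartite graph; $\kappa=1$ when all self-loops are present. We first show that every weight-balanced assignment, normalized by rows, mixes in $O(m(n+\kappa^2))$ steps, where $m$ is the total weight divided by the smallest weight. Our main result removes the dependence on the smallest weight. If the digraph admits doubly stochastic weights, then a centralized polynomial-time construction gives such weights with mixing time $O(n(n+\kappa^2))$ and algebraic connectivity $\Omega(n^{-2})$. Both mixing bounds are optimal in the worst case, up to absolute constants. In particular, if some doubly stochastic matrix supported on a digraph reaches average consensus, then one such matrix mixes in $O(n^3)$ steps, and there are digraphs on which none does better. Finally, we bound the DS-character of Gharesifard and Cort\'es by $(p-2)\lceil n/2\rceil+2$, where $p\ge2$ is the size of a principal cycle set. This bound is attained for all even $n\ge 2p$.
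\end{abstract}

\section{Introduction}

Many algorithms for agreement, estimation, and optimization over networks are built on the iteration $x(t+1)=Ax(t)$, where $A$ is a doubly stochastic matrix that respects the communication digraph. Their running time is governed by how long this iteration takes to approach the average of $x(0)$; see~\cite{NOR} for a survey. Two questions therefore arise for a given digraph: whether suitable weights exist, and how fast they can be.

Gharesifard and Cort\'es~\cite{GC} studied the first question. Every strongly connected digraph can be weight-balanced, and it can be made doubly stochastic if self-loops may be added. If they may not, doubly stochastic weights exist exactly when each edge lies in a spanning union of disjoint cycles; see also~\cite{PM}. The work~\cite{GC} proposes a strategy for each of the two regimes. It motivates its choice of weights by algebraic connectivity and speed of convergence, but gives no bound on either. It also leaves open the case in which weights may vanish, and the size of the gap between two cycle-covering numbers, $p(G)$ and $\ds(G)$.

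With self-loops, the second question is well understood in the worst case. Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis~\cite{NOOT} showed that doubly stochastic matrices with positive diagonal and nonzero entries at least $\eta$ halve the disagreement in $O(n^2/\eta)$ steps, even if the strongly connected digraph changes with time. Boczkowski, Peres, and Sousi~\cite{BPS} proved that the lazy random walk on a connected Eulerian digraph with $m$ edges has uniform mixing time $O(mn)$. Montenegro~\cite{Mon} treated non-lazy walks under an expansion hypothesis. The convex methods for designing nonsymmetric weights in~\cite{XB,LTW} optimize the second singular value or the symmetrized Laplacian.

These tools do not cover general digraphs without self-loops. The second singular value can equal one for every choice of weights, even though the iteration converges, and the symmetrized Laplacian does not detect near-periodicity. Wielandt's bound~\cite{Wie} on the first positive power of a primitive matrix gives only an exponential estimate of the convergence time. A real slowdown is known for particular weights: a single card in the Rudvalis shuffle needs order $n^3$ steps~\cite{Wil}. For recent work on the convergence of doubly stochastic chains and on spectral gaps of primitive matrices, see~\cite{BDMM,CP}. We are not aware of a sharp bound for arbitrary weights without self-loops, or of one for the best weights.

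Our results are stated in terms of the number $\kappa$ of \emph{blocks} of the digraph, that is, of components of the bipartite graph of its adjacency matrix. This number is the multiplicity of the singular value one, and it equals $1$ when every vertex has a self-loop. In the first three items the digraph is fixed, strongly connected, and aperiodic.
\begin{enumerate}
\item Every weight-balanced assignment has uniform mixing time $O(m(n+\kappa^2))$, where $m$ is the total weight divided by the smallest weight (Theorem~\ref{th:all}). The case $\kappa=1$ contains the bound of~\cite{BPS} and the time-invariant case of~\cite{NOOT}.
\item Every doubly stochasticable digraph has doubly stochastic weights with mixing time $O(n(n+\kappa^2))$ and algebraic connectivity at least $1/(24n^2)$ (Theorem~\ref{th:design}). This holds even when the digraph forces some weights to be of order $n^{-2}$. It yields an $O(n^3)$ guarantee on every digraph on which doubly stochastic averaging is possible, with zero weights allowed (Corollary~\ref{co:zero}).
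\item Both mixing bounds are tight in the worst case, for all values of the parameters (Theorem~\ref{th:lower}). The lower bound for the second holds for \emph{every} doubly stochastic matrix on the digraph. Forbidding self-loops thus raises the optimal worst-case time from $\Theta(n^2)$ to $\Theta(n^3)$.
\item For strongly connected doubly stochasticable digraphs with $p(G)\ge2$, one has $\ds(G)\le(p(G)-2)\lceil n/2\rceil+2$, and this is attained for all even $n\ge2p(G)$ (Theorem~\ref{th:gap}).
\end{enumerate}

The proofs use several known ideas. Charging the loss of variance to the gaps between sorted values comes from~\cite{NOOT}. The chain of subspaces in Theorem~\ref{th:all} is Pt\'ak's argument~\cite{Pta}, and the passage to uniform mixing is a Nash iteration, cf.~\cite{DSC}. A direct combination of these gives $O(\kappa mn)$. To obtain the sharp bounds we add two ingredients. The first is a criterion that uses only the total weight of cuts in space-time, and so tolerates arbitrarily light edges. The second is the fact that three cycle covers suffice to join any two vertices.

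Section~\ref{se:prelim} fixes notation. Section~\ref{se:all} proves the criterion and the bound for arbitrary weights. Section~\ref{se:design} constructs the fast weights, and Section~\ref{se:lower} gives the matching examples. Section~\ref{se:gap} treats the DS-character, and Section~\ref{se:concl} concludes.

\section{Mathematical preliminaries}\label{se:prelim}

Throughout, $G=(V,E)$ is a digraph with $n=|V|\ge2$ and $E\subseteq V\times V$. Self-loops are permitted but never assumed.

\subsection{Graph connectivity notions}

A strongly connected digraph is \emph{aperiodic} if the lengths of its cycles have greatest common divisor one. A \emph{semi-walk} is a walk that may traverse each edge forward or backward. Its \emph{height} is the number of backward steps minus the number of forward steps. Its \emph{partial heights} are the heights of its initial segments.

The \emph{bipartite graph} of a strongly connected digraph $G$ has a \emph{row} $v^+$ and a \emph{column} $v^-$ for each $v\in V$, and an edge $u^+v^-$ for each $(u,v)\in E$. We identify its edges with those of $G$. Its connected components are the \emph{blocks} of $G$, and $\kappa$ is their number. The columns of the blocks partition $V$ into nonempty sets $V_1,\dots,V_\kappa$, so $\kappa\le n$. If all self-loops are present, then $\kappa=1$.

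The \emph{space-time graph} $G[T]$ is the undirected graph on $V\times\{0,\dots,T\}$ in which $(u,t+1)$ is joined to $(v,t)$ for each $(u,v)\in E$ and $0\le t<T$. We call this edge a \emph{copy} of $(u,v)$. A semi-walk of height $\ell$ from $u$ to $v$ \emph{lifts} to a walk from $(u,t)$ to $(v,t+\ell)$, provided that $t$ plus each partial height lies in $[0,T]$.

Consider a coloring of the vertices of $G[T]$ with two colors. An edge is \emph{cut} if its ends have different colors. The \emph{cut weight} with respect to a nonnegative matrix $(a_{uv})$ is the sum of $a_{uv}$ over all cut copies of all edges $(u,v)$. The coloring \emph{splits} time $t$ if some $V_i\times\{t\}$ is entirely of one color and some $V_j\times\{t\}$ is entirely of the other. It is \emph{separating} if it splits all but at most $\kappa$ of the times $0,\dots,T$.

\subsection{Weight-balanced and doubly stochastic digraphs}

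A nonnegative matrix is \emph{supported on} $G$ if it vanishes outside $E$. It is an \emph{adjacency matrix} of $G$ if, in addition, it is positive on $E$. It is \emph{weight-balanced} if each row sum equals the corresponding column sum, \emph{$C$-regular} if all these sums equal $C$, and \emph{doubly stochastic} if it is $1$-regular. As in~\cite{GC}, $G$ is \emph{doubly stochasticable} if it has a doubly stochastic adjacency matrix.

A \emph{cycle cover} is a union of disjoint cycles that contains every vertex. We identify it with its permutation matrix. Choosing a cycle cover amounts to choosing a perfect matching in each block, independently of the other blocks. We use two classical facts~\cite{LP}. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff), and every $C$-regular integer matrix is a sum of $C$ permutation matrices (K\H{o}nig). By the first, a strongly connected digraph is doubly stochasticable if and only if each edge lies in a cycle cover.

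\subsection{Convergence time}

Let $W=(w_{uv})$ be a weight-balanced adjacency matrix of a strongly connected digraph. Define
\[
f_{uv}=\frac{w_{uv}}{\sum_{e\in E}w_e},\qquad
\pi_u=\sum_v f_{uv},\qquad
P_{uv}=\frac{f_{uv}}{\pi_u},\qquad
m=\frac1{\min_{e\in E}f_e}.
\]
Then $P$ is the row normalization of $W$, its stationary distribution is $\pi$, and $\pi_v\ge1/m$ for all $v$. Every irreducible stochastic matrix arises in this way. If $W$ is doubly stochastic with smallest nonzero entry $\eta$, then $P=W$, $\pi_v=1/n$, and $m=n/\eta$.

Let $\Pi=\one\pi^\top$. By the Perron--Frobenius theorem, $P^t\to\Pi$ if and only if $G$ is aperiodic. The \emph{convergence time}, or uniform mixing time, is
\[
\tau(P)=\min\bigl\{t: |(P^t)_{uv}-\pi_v|\le\pi_v/2\text{ for all }u,v\bigr\}.
\]
We use the same definition, with $\pi$ uniform, for reducible doubly stochastic matrices, and we set $\min\emptyset=\infty$.

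Write $\|\cdot\|_q$ for the norm of $\ell^q(\pi)$, and $\|\cdot\|=\|\cdot\|_2$. The matrix $P$ does not increase any of these norms. The entries of $P^{\tau}-\Pi$ are bounded in absolute value by those of $\Pi/2$, so
\begin{equation}\label{eq:decay}
\|P^{j\tau}x-\Pi x\|_q\le2^{-j}\|x\|_q\qquad(j\ge1,\ 1\le q\le\infty,\ x\in\mathbb{C}^V).
\end{equation}
Relative accuracy $\varepsilon$ is therefore reached in $\tau\lceil\log_2(1/\varepsilon)\rceil$ steps.

For $x\in\R^V$ and $S\subseteq V$, let $\osc_Sx=\max_Sx-\min_Sx$ and $\osc x=\osc_Vx$. The \emph{dissipation} of $x$ is
\begin{equation}\label{eq:D}
D(x)=\|x\|^2-\|Px\|^2=\sum_{(u,v)\in E}f_{uv}\bigl(x_v-(Px)_u\bigr)^2 .
\end{equation}
It vanishes if and only if $x$ is constant on each $V_i$.

Finally, the \emph{algebraic connectivity}~\cite{Wu} of a doubly stochastic matrix $A$, denoted $\lambda(A)$, is the minimum of
\[
x^\top(I-A)x=\tfrac12\sum_{u,v}a_{uv}(x_u-x_v)^2
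\]
over real vectors with $\sum_vx_v=0$ and $\sum_vx_v^2=1$.

\section{How fast does a weight-balanced digraph converge?}\label{se:all}

This section gives a sufficient condition for fast convergence and verifies it for arbitrary balanced weights. The condition reflects two ways of dissipating. If the values vary substantially inside the sets $V_i$, then a single step dissipates. Otherwise they form at most $\kappa$ narrow clusters, and the wide gaps between the clusters must soon be crossed.

\subsection{A sufficient condition for fast convergence}

\begin{proposition}[Convergence criterion]\label{pr:crit}
Let $G$ be a strongly connected weight-balanced digraph with $\kappa$ blocks. Suppose that $R>0$, $0<b\le\min_v\pi_v$, and an integer $T\ge\kappa$ satisfy:
\begin{itemize}
\item[(A)] $\bigl(\sum_{i}\osc_{V_i}x\bigr)^2\le R\,D(x)$ for all $x\in\R^V$;
\item[(B)] every separating coloring of $G[T]$ has cut weight at least $b$ with respect to $(f_{uv})$.
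\end{itemize}
Then $\tau(P)\le24\,TN$, where $N=\max\{16R/\kappa,\;171\kappa/b\}$.
\end{proposition}

\begin{proof}
The main task is to show that
\begin{equation}\label{eq:nash}
\|x\|^2-\|P^{3T}x\|^2\ge\frac1N\bigl(\osc P^{3T}x\bigr)^2\qquad(x\in\R^V).
\end{equation}
Write $x^t=P^tx$ and $\Delta=\osc x^{3T}$, and assume $\Delta>0$. The intervals $[\min x^t,\max x^t]$ decrease with $t$, and the left side of~\eqref{eq:nash} equals $\sum_{t<3T}D(x^t)$.

\emph{Step 1: finding gaps.} Call a time $t$ \emph{clustered} if $\sum_i\osc_{V_i}x^t\le\Delta/4$. By (A), every other time has $D(x^t)\ge\Delta^2/(16R)$. If more than $\kappa$ of the times $0,\dots,2T$ are not clustered, then~\eqref{eq:nash} follows. Assume that at most $\kappa$ of them are not clustered, and choose a clustered time $t_0\le\kappa$. Set $y^t=x^{t_0+t}$ for $0\le t\le T$, noting that $t_0+T\le2T$.

The open interval
\[
I=\bigl(\min x^{3T}+\Delta/4,\ \max x^{3T}-\Delta/4\bigr)
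\]
has length $\Delta/2$. Remove from it the $\kappa$ intervals $[\min_{V_i}y^0,\max_{V_i}y^0]$. What remains is a union of at most $2\kappa$ disjoint open intervals, which we call \emph{gaps}, of total length at least $\Delta/4$. No gap contains an entry of $y^0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gaps}
\sum_{\text{gaps }J}|J|^2\ge\frac{\Delta^2}{32\kappa}.
\end{equation}

\emph{Step 2: dissipation across one gap.} For $s\in\R$, let
\[
\Lambda_t(s)=\sum_v\pi_v\bigl(|y^0_v-s|-|y^t_v-s|\bigr).
\]
By stationarity and the triangle inequality,
\begin{equation}\label{eq:incr}
\Lambda_{t+1}(s)-\Lambda_t(s)=\sum_u\pi_u\Bigl(\sum_vP_{uv}|y^t_v-s|-|y^{t+1}_u-s|\Bigr)\ge0 .
\end{equation}
Hence $0\le\Lambda_t\le\Lambda_T$. Since $\int_{-M}^M|a-s|\,ds=a^2+M^2$ for $|a|\le M$, we have
\begin{equation}\label{eq:int}
\int_\R\Lambda_T(s)\,ds=\|y^0\|^2-\|y^T\|^2 .
\end{equation}

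Fix a gap $J=(\alpha,\beta)$, with length $\gamma$ and midpoint $s_0$. Each function $|y_v^0-s|$ is affine on $[\alpha,\beta]$, so each $\Lambda_t$ is concave there. We claim that $\Lambda_T\ge3b\gamma/8$ somewhere on $J$.

Suppose first that some entry $s_1=y_v^t$, with $0\le t\le T$, lies within $\gamma/4$ of $s_0$. The function $\Lambda_t(s)+\pi_v|s_1-s|$ is still concave on $[\alpha,\beta]$. Comparing its value at $s_1$ with its values at the endpoints gives
\[
\Lambda_T(s_1)\ge\Lambda_t(s_1)\ge\frac{2\pi_v(s_1-\alpha)(\beta-s_1)}{\gamma}\ge\frac{3b\gamma}8 .
\]

Suppose instead that all these entries are farther than $\gamma/4$ from $s_0$. Color $(v,t)$ by the sign of $y^t_v-s_0$. If $t_0+t$ is clustered, then the set $V_i$ containing a maximal entry of $y^t$ has all its entries at least $\max x^{3T}-\Delta/4>s_0$. Likewise, the set containing a minimal entry has all its entries below $s_0$. The coloring is therefore separating. At $s=s_0$, the right side of~\eqref{eq:incr} equals $2\sum f_{uv}|y_v^t-s_0|$, the sum being over the edges whose copy between times $t$ and $t+1$ is cut. Summing over $t$ and using (B) gives $\Lambda_T(s_0)\ge b\gamma/2$. This proves the claim.

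The integral of a nonnegative concave function over an interval is at least half its maximum times the length. Thus $\int_J\Lambda_T\ge3b\gamma^2/16$. Together with~\eqref{eq:gaps} and~\eqref{eq:int}, this gives
\[
\|x\|^2-\|P^{3T}x\|^2\ge\|y^0\|^2-\|y^T\|^2\ge\frac{3b\Delta^2}{512\kappa}\ge\frac{\Delta^2}N ,
\]
which is~\eqref{eq:nash}.

\emph{Step 3: iteration.} Fix $v\in V$, and let $x=e_v/\pi_v-\one$, where $e_v$ is the indicator vector of $v$. Then $(P^tx)_u=(P^t)_{uv}/\pi_v-1$. Each vector $P^tx$ has $\pi$-mean zero, and $\|P^tx\|_1\le2$. Put
\[
q_k=\|P^{3Tk}x\|^2,\qquad\omega_k=\osc P^{3Tk}x .
\]
Both sequences are nonincreasing, and $q_0\le1/b\le N$. A vector $z$ of mean zero satisfies $\|z\|^2=\sum_u\pi_uz_u(z_u-c)$ for every constant $c$, and hence $\|z\|^2\le\frac12\|z\|_1\osc z$. So $q_k\le\omega_k$, and~\eqref{eq:nash} gives
\[
q_k-q_{k+1}\ge\omega_{k+1}^2/N\ge q_{k+1}^2/N .
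\]
When $q_{k+1}>0$, this implies $1/q_{k+1}-1/q_k\ge1/(N+q_{k+1})\ge1/(2N)$. Therefore $q_k\le2N/k$, and
\[
k\,\omega_{2k}^2\le\sum_{j=k+1}^{2k}\omega_j^2\le Nq_k\le\frac{2N^2}k .
\]
For $k=\lceil3N\rceil\le4N$ we obtain $\omega_{2k}<1/2$. The entries of a vector of mean zero are bounded in absolute value by its oscillation. Since $v$ was arbitrary, $\tau(P)\le6Tk\le24TN$.
\end{proof}

\subsection{The convergence time of arbitrary weights}

\begin{theorem}[Convergence of weight-balanced digraphs]\label{th:all}
Let $G$ be strongly connected and aperiodic, with $\kappa$ blocks. For every weight-balanced adjacency matrix of $G$, the row normalization $P$ satisfies
\[
\tau(P)\le4200\,m\,(n+\kappa^2).
\]
\end{theorem}

\begin{proof}
We apply Proposition~\ref{pr:crit} with $R=2mn$, $b=1/m$, and $T=\kappa$.

To check (A), label each column $v^-$ by $x_v$ and each row $u^+$ by $(Px)_u$. Choose a spanning tree in each block. Then $\sum_i\osc_{V_i}x$ is at most the sum of the absolute label differences over the tree edges. There are fewer than $2n$ such edges, and each has $f_{uv}\ge1/m$. Now (A) follows from the Cauchy--Schwarz inequality and~\eqref{eq:D}.

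To check (B), let $H_j=\{x:\|P^jx\|=\|x\|\}$. Each $H_j$ is the kernel of a positive semidefinite form, so it is a subspace, and it contains the constants. We have $H_1\supseteq H_2\supseteq\cdots$ and $\dim H_1=\kappa$. Since $H_{j+1}=\{x\in H_1:Px\in H_j\}$, the chain is constant as soon as two consecutive terms agree. Hence $H_j=H_\kappa$ for all $j\ge\kappa$. For $x\in H_\kappa$, aperiodicity gives $\|x\|=\lim_j\|P^jx\|=\|\Pi x\|$, so $x$ is constant.

Suppose that a coloring of $G[\kappa]$ cuts no edge, and let $y^t$ be the indicator vector of the first color at time $t$. Then $y^{t+1}=Py^t$, and $\|y^t\|^2=\pi^\top y^t$ does not depend on $t$. So $y^0\in H_\kappa$, the coloring is constant, and it splits no time. A separating coloring of $G[\kappa]$ splits at least one time. It therefore cuts an edge, and its cut weight is at least $1/m$.

The proposition gives $\tau(P)\le24\max\{32mn,\,171m\kappa^2\}$.
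\end{proof}

The following special cases have $m=n/\eta$, $m\le Cn$, and $m=|E|$, respectively.

\begin{corollary}[Doubly stochastic, $C$-regular, and Eulerian digraphs]\label{co:special}
On a strongly connected aperiodic digraph with $\kappa$ blocks, the convergence time is
\begin{itemize}
\item[(i)] $O(n(n+\kappa^2)/\eta)$ for a doubly stochastic adjacency matrix with smallest nonzero entry $\eta$;
\item[(ii)] $O(Cn(n+\kappa^2))$ for the normalization of a $C$-regular integer adjacency matrix;
\item[(iii)] $O(|E|(n+\kappa^2))$ for the simple, non-lazy random walk, if the in-degree and out-degree agree at each vertex.
\end{itemize}
\end{corollary}

\section{A strategy for choosing fast doubly stochastic weights}\label{se:design}

Corollary~\ref{co:special} deteriorates when some weights are small, and a digraph may force them to be small (Remark~\ref{re:small}). In this section we choose weights for which this has no effect. Until Section~\ref{se:zero}, $G$ is strongly connected and doubly stochasticable, so that each edge of a block lies in a perfect matching of that block.

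\subsection{Routes contained in three cycle covers}

We use a standard construction of matching theory~\cite{LP}. Fix a block and a perfect matching $M$ of it. The \emph{exchange digraph} $H$ has the edges of $M$ as its vertices. Each edge $u^+v^-$ of the block outside $M$ gives an arc from the edge of $M$ at $u^+$ to the edge of $M$ at $v^-$. The perfect matchings of the block correspond to the permutations of the vertices of $H$ that move points only along arcs. Fixed points correspond to edges of $M$.

\begin{lemma}[Paths in the exchange digraph]\label{le:exchange}
The digraph $H$ is strongly connected. The arcs of any simple directed path in $H$ are contained in the union of two perfect matchings of the block.
\end{lemma}

\begin{proof}
The underlying undirected graph of $H$ is connected, because the block is. Each arc lies in a perfect matching, and hence on a directed cycle of $H$. So $H$ is strongly connected.

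Given a simple path, add a simple path from its last vertex back to its first, counting arcs with multiplicity. At each vertex the in-degree and out-degree are now equal and at most two. Add loops to make them exactly two. By K\H{o}nig's theorem, the result is a sum of two permutations.
\end{proof}

\begin{lemma}[Three cycle covers join any two vertices]\label{le:route}
For any $o,v\in V$, there is a semi-walk from $o$ to $v$ that lies in the union of three cycle covers, uses each edge at most once, and has all its partial heights in $[-\kappa,\kappa]$.
\end{lemma}

\begin{proof}
Any two nodes of a block are joined by a simple path that lies in the union of three perfect matchings. Indeed, join their edges of $M$ by a directed path in $H$, and take $M$ together with the two matchings of Lemma~\ref{le:exchange}. In $G$, a path in a block becomes a semi-walk whose steps alternate between forward and backward. Its partial heights thus lie in $[-1,1]$.

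Call two blocks adjacent if one contains $w^+$ and the other contains $w^-$ for some $w\in V$. The resulting graph on the blocks is connected, because $G$ is. Take a simple path in it from the block of $o^-$ to the block of $v^-$. In each block on this path, join the entry node to the exit node as above. Concatenating these at most $\kappa$ pieces gives the required semi-walk. No block is used twice, so the three matchings chosen in the visited blocks extend to three cycle covers.
\end{proof}

From now on, fix $o\in V$. For each $v\in V$, let $Q_v$ be a semi-walk from $o$ to $v$ as in Lemma~\ref{le:route}. Let $\ell(v)$ be its height, and let $Z_v$ be the sum of the three permutation matrices. Thus $Z_v$ is $3$-regular, and its entries on the edges of $Q_v$ are at least $1$.

\subsection{The weight assignment}

We construct one matrix for each hypothesis of Proposition~\ref{pr:crit}.

\begin{lemma}[Weights that control oscillation within blocks]\label{le:A}
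There is a doubly stochastic matrix $(a_{uv})$ supported on $G$ such that
\[
\Bigl(\sum_i\osc_{V_i}x\Bigr)^2\le24n\sum_{u,v}a_{uv}(x_v-y_u)^2\qquad(x,y\in\R^V).
\]
\end{lemma}

\begin{proof}
We define the matrix block by block. Let the $i$th block have $k$ rows, and choose a spanning tree of its exchange digraph directed away from a root. Let $\sigma(w)$ be the number of vertices in the subtree at $w$. Set $\mu=1$ at the root, and for each child $c$ of $w$ set
\[
\mu(c)=\mu(w)\,\frac{\sigma(c)}{\sigma(w)-1}.
\]
Then $\mu(w)$ is the sum of $\mu$ over the leaves of the subtree at $w$. Moreover,
\[
\frac1{\mu(c)}=\frac{\sigma(w)-1}{\mu(w)}-\frac{\sigma(c)-1}{\mu(c)} .
\]
Along any tree path from the root, the sum of $1/\mu$ over the non-root vertices therefore telescopes to at most $k-1$.

For each leaf $w$, let $M'_w$ and $M''_w$ be perfect matchings whose union contains the tree path to $w$ (Lemma~\ref{le:exchange}). Give the block the weights
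\[
\sum_{\text{leaves }w}\mu(w)\,\frac{M+M'_w+M''_w}3 .
\]
This is a convex combination of perfect matchings. Each edge of $M$ has weight at least $1/3$, and the tree arc entering $c$ has weight at least $\mu(c)/3$. Hence each column of the block is joined to the column of the root by a path along which $\sum_e1/a_e\le6k$.

Label each row $u^+$ by $y_u$ and each column $v^-$ by $x_v$, and let $S_i$ be the sum of $a_{uv}(x_v-y_u)^2$ over the block. The Cauchy--Schwarz inequality along these paths gives $\osc_{V_i}x\le2\sqrt{6|V_i|S_i}$. Sum over $i$ and apply the Cauchy--Schwarz inequality again.
\end{proof}

Aperiodicity may be witnessed only by many closed walks together, and these need not fit into a bounded number of cycle covers. The next lemma gives them geometrically decreasing weights. This suffices because, whenever a light walk is needed, proportionally many of its lifts are cut.

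\begin{lemma}[Weights that cross every separating coloring]\label{le:B}
If $G$ is aperiodic, there is a doubly stochastic matrix supported on $G$ with respect to which every separating coloring of $G[17\kappa]$ has cut weight at least $1/84$.
\end{lemma}

\begin{proof}
For $e=(u,v)\in E$, let $W_e$ be the closed semi-walk that follows $Q_u$, then $e$, and then $Q_v$ in reverse. Its height is $L_e=\ell(u)-1-\ell(v)$, so $|L_e|\le3\kappa$. Its partial heights lie in $[-4\kappa,4\kappa]$, and it uses each edge at most three times. Choose a cycle cover $M_e$ containing $e$. The doubly stochastic matrix $Y_e=(Z_u+Z_v+M_e)/7$ has entries at least $1/7$ on $W_e$.

The sum of $L_e$ around a directed cycle is minus the length of the cycle. The numbers $L_e$ therefore have greatest common divisor one. Choose $e_1$ with $L_{e_1}\ne0$, and put $d_1=|L_{e_1}|$. While $d_j>1$, choose $e_{j+1}$ with $d_j\nmid L_{e_{j+1}}$, and put $d_{j+1}=\gcd(d_j,L_{e_{j+1}})$. The process ends with $d_r=1$ for some $r$, and
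\begin{equation}\label{eq:dj}
d_j\le6\kappa/2^{j}\qquad(1\le j\le r).
\end{equation}
Choose a vertex $o_i\in V_i$ for each $i$, and define the doubly stochastic matrices
\[
Y=\frac1{1-2^{-r}}\sum_{j=1}^r2^{-j}Y_{e_j},\qquad
Z=\frac1{3\kappa}\sum_{i=1}^\kappa Z_{o_i}.
\]
We show that $(Y+Z)/2$ has the required property. Take a separating coloring. For $t$ in the integer interval $\mathcal I=[4\kappa,13\kappa]$, let $\chi(t)$ be the color of $(o,t)$. For each such $t$, every $W_e$ and every $Q_v$ has a lift that starts at $(o,t)$.

\emph{Case 1: $\chi$ is not constant.} Say that $\chi$ has period $d$ if $\chi(t)=\chi(t+d)$ whenever $t,t+d\in\mathcal I$. Let $j$ be the least index such that $\chi$ does not have period $d_j$, and put $L=L_{e_j}$. We claim that at least $2^{j-1}$ values of $t$ satisfy
\begin{equation}\label{eq:mismatch}
t,\ t+L\in\mathcal I,\qquad\chi(t)\ne\chi(t+L).
\end{equation}
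For $j=1$ this holds by the choice of $j$. For $j>1$, extend $\chi$ to a function on $\Z$ with period $d_{j-1}$. The extension is not invariant under the shift by $L$, since it would then have period $d_j$. So it takes different values at $t$ and $t+L$ for all $t$ in some residue class modulo $d_{j-1}$. The condition $t,t+L\in\mathcal I$ holds for at least $6\kappa$ consecutive integers. By~\eqref{eq:dj}, at least $\lfloor6\kappa/d_{j-1}\rfloor\ge2^{j-1}$ of them lie in that class. This proves the claim.

For each $t$ in~\eqref{eq:mismatch}, the lift of $W_{e_j}$ from $(o,t)$ contains a cut edge. An edge of $G[17\kappa]$ belongs to at most three of these lifts. The cut weight with respect to $Y$ is thus at least
\[
\frac{2^{j-1}}3\cdot\frac{2^{-j}}7=\frac1{42}.
\]

\emph{Case 2: $\chi$ is constant.} At least $6\kappa$ of the times in $[5\kappa,12\kappa]$ are split. For each such time $t$, choose $i$ so that the color of $(o_i,t)$ differs from the value of $\chi$. Since $t-\ell(o_i)\in\mathcal I$, the lift of $Q_{o_i}$ from $(o,t-\ell(o_i))$ to $(o_i,t)$ contains a cut edge. For fixed $i$, the lifts at different times are edge-disjoint. The cut weight with respect to $\sum_iZ_{o_i}$ is therefore at least $6\kappa$, and with respect to $Z$ it is at least $2$.
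\end{proof}

We can now prove the main result.

\begin{theorem}[Fast doubly stochastic weights]\label{th:design}
There is an absolute constant $K$ with the following property. Every strongly connected, aperiodic, doubly stochasticable digraph with $n$ vertices and $\kappa$ blocks has a doubly stochastic adjacency matrix $A$ such that
\[
\tau(A)\le Kn(n+\kappa^2)\qquad\text{and}\qquad\lambda(A)\ge\frac1{24n^2}.
\]
The matrix is rational and can be computed from the digraph in polynomial time.
\end{theorem}

\begin{proof}
Let $A_1$ and $A_2$ be the matrices of Lemmas~\ref{le:A} and~\ref{le:B}. With $M_e$ a cycle cover containing $e$, let
\[
A_3=\frac1{3n}\sum_{v\in V}Z_v,\qquad A_4=\frac1{|E|}\sum_{e\in E}M_e,\qquad A=\frac{A_1+A_2+A_3+A_4}4 .
\]
The matrix $A$ is doubly stochastic and supported on $G$, and $A_4$ makes it positive on all of $E$.

Here $P=A$, $\pi_v=1/n$, and $f_{uv}=a_{uv}/n$. Since $A\ge A_1/4$ entrywise, Lemma~\ref{le:A} with $y=Ax$ gives condition (A) with $R=96n^2$. Since $A\ge A_2/4$, Lemma~\ref{le:B} gives condition (B) with $T=17\kappa$ and $b=1/(336n)$. Proposition~\ref{pr:crit} yields
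\[
\tau(A)\le408\,\kappa\max\{1536\,n^2/\kappa,\ 171\cdot336\,n\kappa\}\le Kn(n+\kappa^2).
\]

For the algebraic connectivity, let $\sum_vx_v=0$ and $\sum_vx_v^2=1$. Ignoring directions, each $Q_v$ contains a path from $o$ to $v$ with fewer than $n$ edges. Hence
\[
1\le\sum_v(x_v-x_o)^2\le n\sum_v\sum_{u,w}(Z_v)_{uw}(x_u-x_w)^2=6n^2\,x^\top(I-A_3)x\le24n^2\,x^\top(I-A)x .
\]

The construction requires polynomially many computations of perfect matchings, paths, trees, and greatest common divisors. All its coefficients are rationals with polynomially many bits.
\end{proof}

\begin{remark}[Continuous time]
The bound $\lambda(A_3)\ge1/(6n^2)$ does not use aperiodicity. So the flow $\dot x=-(I-A)x$ can be given a time constant $O(n^2)$ on every strongly connected doubly stochasticable digraph. The term $n\kappa^2$ arises only in discrete time.
\end{remark}

\subsection{Assignments with zero weights}\label{se:zero}

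Now let $G$ be an arbitrary digraph. Let $G^*$ be the spanning subdigraph formed by the edges that lie in some cycle cover. It can be found with one matching computation per edge. The equivalence of (i) and (ii) below is a direct consequence of classical results; the new statement is (iii).

\begin{corollary}[Cubic time whenever averaging is possible]\label{co:zero}
The following are equivalent:
\begin{itemize}
\item[(i)] some doubly stochastic matrix $A$ supported on $G$ satisfies $A^t\to\one\one^\top/n$;
\item[(ii)] $G^*$ is strongly connected and aperiodic;
\item[(iii)] some doubly stochastic matrix $A$ supported on $G$ satisfies $\tau(A)\le2Kn^3$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), the support of $A$ is strongly connected and aperiodic. By Birkhoff's theorem it is contained in $G^*$, which gives (ii). Under (ii), Theorem~\ref{th:design} applies to $G^*$ and gives (iii), because $\kappa\le n$. Finally, (iii) implies (i) by~\eqref{eq:decay}.
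\end{proof}

\section{Digraphs on which every assignment is slow}\label{se:lower}

We give one family of examples for each term of the upper bounds. Neither has self-loops, and all in-degrees and out-degrees are at most two.

\begin{example}[A circulant digraph]\label{ex:circ}
For $n\ge3$, take the vertex set $\Z_n$ and the edges $(j,j+1)$ and $(j,j+2)$. This digraph is strongly connected, and it has cycles of lengths $n$ and $n-1$. Its bipartite graph is a single cycle. So $\kappa=1$, and the doubly stochastic matrices supported on it are $A=(1-s)S+sS^2$, where $S$ is the cyclic shift and $s\in[0,1]$. Such a matrix has an eigenvector of mean zero whose eigenvalue $\zeta$ satisfies
\[
1-|\zeta|^2=2s(1-s)\bigl(1-\cos(2\pi/n)\bigr)\le4\pi^2s(1-s)/n^2 .
\]
If $\tau=\tau(A)$ is finite, then $|\zeta|^\tau\le1/2$ by~\eqref{eq:decay}, and so $\tau(1-|\zeta|^2)\ge3/4$. Hence
\begin{equation}\label{eq:low1}
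\tau(A)\ge\frac{n^2}{53\,s(1-s)},
\end{equation}
where the right side is read as $\infty$ for $s\in\{0,1\}$.
\end{example}

For the second family, let $k\ge16$ and $w\ge1$. The digraph $G_{k,w}$ has vertex set $\Z_k\times\{1,\dots,w\}$, and we call the two coordinates the \emph{layer} and the \emph{lane}.
\begin{itemize}
\item From a layer $i\notin\{0,1,2\}$, each vertex has edges to layer $i+1$ in its own lane and in the next lane, in the cyclic order on $\{1,\dots,w\}$. Coinciding edges are identified.
\item From a layer $i\in\{0,1,2\}$, the vertices in lanes $2,\dots,w$ follow the same rule, with the cyclic order on $\{2,\dots,w\}$.
\item The vertices $v_i=(i,1)$, $0\le i\le3$, are joined by the two paths $v_0v_1v_2v_3$ and $v_0v_2v_1v_3$.
\end{itemize}
Thus $G_{n,1}$ is a directed ring in which two consecutive vertices can be visited in either order.

The digraph $G_{k,w}$ is strongly connected, and it has cycles of lengths $k$ and $k-1$. It has at most $k+1$ blocks. Each is a single edge or an even cycle, so $G_{k,w}$ is doubly stochasticable. The six edges of the two paths form one block. Every doubly stochastic matrix supported on $G_{k,w}$ therefore gives weight $1-s$ to each edge of the first path and weight $s$ to each edge of the second, for some $s\in[0,1]$.

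\begin{proposition}[Slow convergence on $G_{k,w}$]\label{pr:ring}
Let $n=kw$. Every doubly stochastic matrix $A$ supported on $G_{k,w}$, with parameter $s$, satisfies
\[
\tau(A)\ge\frac{nk^2}{1344\,s(1-s)}\ge\frac{nk^2}{336}.
\]
\end{proposition}

\begin{proof}
We use a complex test vector, in the spirit of~\cite{Wil}. The numbers
\[
g_1=\frac{2-s}{1-s+s^2},\qquad g_2=\frac{1+s}{1-s+s^2}
\]
lie in $[1,8/3]$ and satisfy
\[
g_1=1+(1-s)g_2,\qquad g_2=1+sg_1,\qquad(1-s)g_1+sg_2=2 .
\]
Let $h(v)\in\{0,\dots,k-1\}$ be the layer of $v$, except that $h(v_1)=3-g_1$ and $h(v_2)=3-g_2$. By these identities, one step of the Markov chain $A$ from $v_0$, $v_1$, or $v_2$ increases $h$ by exactly $1$ on average. The three variances add up to
\[
s(1-s)\bigl((g_1-g_2)^2+g_2^2+g_1^2\bigr)\le17s(1-s).
\]
A step from any other vertex increases $h$ by $1$ modulo $k$.

Put $\theta=2\pi/k$, $z=e^{\mathrm i\theta}$, and $x_v=e^{\mathrm i\theta h(v)}$. A real random variable $\xi$ of mean zero satisfies $|\mathbb E e^{\mathrm i\theta\xi}-1|\le\theta^2\mathbb E\xi^2/2$. Hence
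\[
\delta:=\|Ax-zx\|_1\le\frac{17s(1-s)\theta^2}{2n}\le\frac{336\,s(1-s)}{nk^2}.
\]
By telescoping, $\|A^tx-z^tx\|_1\le t\delta$. The vector $x$ differs in at most two entries from a vector of mean zero with entries of modulus one, so $\|\Pi x\|_1\le4/n\le1/4$. Since $\|x\|_1=1$, it follows that
\[
\|A^tx-\Pi x\|_1\ge3/4-t\delta .
\]
If $\tau(A)$ is finite, then~\eqref{eq:decay} gives $\tau(A)\,\delta\ge1/4$, as required.
\end{proof}

\begin{theorem}[Optimality of the upper bounds]\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all integers $n\ge3$ and $1\le\kappa\le n$, there is a strongly connected, aperiodic, doubly stochasticable digraph without self-loops, with between $n/2$ and $n$ vertices and at most $\kappa$ blocks, such that:
\begin{itemize}
\item[(i)] every doubly stochastic matrix supported on it has $\tau\ge c\,n(n+\kappa^2)$;
\item[(ii)] for each $\eta\in(0,1/2]$, it has a doubly stochastic adjacency matrix with smallest nonzero entry $\eta$ and $\tau\ge c\,n(n+\kappa^2)/\eta$.
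\end{itemize}
\end{theorem}

\begin{proof}
If $\kappa\le\max\{16,\sqrt n\}$, use Example~\ref{ex:circ} and~\eqref{eq:low1}. Otherwise use Proposition~\ref{pr:ring} with $k=\kappa-1$ and $w=\lfloor n/k\rfloor$. For (ii), take $s=\eta$, and give weight $1/2$ or $1$ to the edges of all other blocks.
\end{proof}

\begin{remark}[The cost of forbidding self-loops]
For $n\ge16$, every doubly stochastic matrix on $G_{n,1}$ has $\tau\ge n^3/336$. Adding all self-loops to a strongly connected digraph makes it aperiodic and doubly stochasticable, with $\kappa=1$. Theorem~\ref{th:design} then gives $\tau=O(n^2)$. This order is needed on the directed ring with self-loops, by the computation in Example~\ref{ex:circ} applied to $(1-s)I+sS$. The two regimes of~\cite{GC} therefore have optimal worst-case convergence times $\Theta(n^2)$ and $\Theta(n^3)$.
\end{remark}

\section{How large can the DS-character be?}\label{se:gap}

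Let $G$ be strongly connected and doubly stochasticable. Following~\cite{GC}, $p(G)$ is the least number of unions of disjoint cycles that cover $E$, and the \emph{DS-character} $\ds(G)$ is the least number of cycle covers that do so. Every in-degree and out-degree is at most $p(G)$. By K\H{o}nig's theorem, $\ds(G)$ is the least $C$ for which $G$ has a $C$-regular integer adjacency matrix, and so it is the best value of $C$ in Corollary~\ref{co:special}(ii). It is shown in~\cite{GC} that $p(G)\le\ds(G)\le|E|-n+1$. If $p(G)=1$, then $G$ is a cycle and $\ds(G)=1$.

\begin{theorem}[The gap between $\ds(G)$ and $p(G)$]\label{th:gap}
Let $G$ be strongly connected and doubly stochasticable, with $n$ vertices and $p(G)=p\ge2$. Then
\[
\ds(G)\le(p-2)\lceil n/2\rceil+2 .
\]
For every $p\ge2$ and every even $n\ge2p$, equality holds for some such digraph without self-loops.
\end{theorem}

\begin{proof}
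Let $C=(p-2)\lceil n/2\rceil+2$, so that $C\ge p$. We find positive integer weights with row and column sums $C$ in each block. A block with one row is a single edge, which receives weight $C$. Consider a block with $k\ge2$ rows, and hence $k$ columns. All its degrees lie in $[2,p]$: an edge at a node of degree one lies in every perfect matching, and so forms a block by itself.

Give each edge weight one. It remains to add nonnegative integer weights whose sum at each node is $C$ minus its degree. Apply Hall's theorem to the graph in which each node is repeated that many times. The added weights exist provided that, for each set $S$ of rows with neighborhood $U$,
\[
\sum_{x\in S}(C-\deg x)\le\sum_{y\in U}(C-\deg y).
\]
Let $r=|U|-|S|\ge0$, and let $e$ be the number of edges between $U$ and the rows outside $S$. The condition reads $e\le Cr$.

If $r=0$, every perfect matching matches $S$ onto $U$, so $e=0$. Suppose that $r\ge1$. Counting from $U$, and then from the rows outside $S$, gives
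\begin{align*}
e&\le p|U|-2|S|=(p-2)|U|+2r,\\
e&\le p(k-|S|)-2(k-|U|)=(p-2)(k-|S|)+2r .
\end{align*}
The numbers $|U|$ and $k-|S|$ add up to $k+r$. The smaller is thus at most $\lfloor(n+r)/2\rfloor\le r\lceil n/2\rceil$. Hence $e\le Cr$, and the upper bound follows.

For equality, let $n=2k$ with $k\ge p$. Form a bipartite graph with rows and columns $1,\dots,n$ from the following row--column pairs:
\begin{itemize}
\item $(i,i)$ for all $i$, $(i,i+1)$ for $i<n$, and $(n,1)$;
\item $(i,k+j)$ for $1\le i,j\le k$ with $j-i$ congruent modulo $k$ to one of $2,\dots,p-1$.
\end{itemize}
Let $G$ have an edge from $i$ to $j+k$ (modulo $n$) for each pair $(i,j)$. There are no self-loops. Vertices $1,\dots,k$ have in-degree and out-degree $p$, and the others have in-degree and out-degree $2$. The bipartite graph is connected and the degrees are balanced, so $G$ is strongly connected. Add loops, with multiplicity, to make all degrees equal to $p$. Decompose the result by K\H{o}nig's theorem, and delete the loops. This shows that $p(G)=p$.

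Consider the exchange digraph of the matching $\{(i,i)\}$. It contains the cycle $1,2,\dots,n,1$, so each of its arcs lies on a cycle, and $G$ is doubly stochasticable. Every arc except $(n,1)$ increases the index. Each cycle therefore uses $(n,1)$ and exactly one of the $(p-2)k+1$ arcs from $\{1,\dots,k\}$ to $\{k+1,\dots,n\}$. It follows that each perfect matching contains exactly one member of the set formed by these arcs and the pair $(1,1)$. This set has $(p-2)k+2$ members, so $\ds(G)\ge(p-2)k+2$.
\end{proof}

\begin{remark}[Small weights can be unavoidable]\label{re:small}
In the extremal digraph, the $(p-2)k+2$ distinguished edges have total weight one in every doubly stochastic matrix. For $p=n/2$, every doubly stochastic adjacency matrix thus has an entry $O(n^{-2})$, and Corollary~\ref{co:special} gives no better than $O(n^4)$. The digraph has a single block and is therefore aperiodic, so Theorem~\ref{th:design} gives weights with convergence time $O(n^2)$.
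\end{remark}

\section{Conclusions}\label{se:concl}

On fixed, strongly connected, aperiodic digraphs, the worst-case convergence time of weight-balanced assignments has order $m(n+\kappa^2)$. For the best doubly stochastic assignment on a doubly stochasticable digraph it has order $n(n+\kappa^2)$. Quadratic time can thus be achieved without self-loops whenever $\kappa=O(\sqrt n)$, and cubic time can be achieved whenever doubly stochastic averaging is possible. We have also determined the largest DS-character of a digraph with a given $p(G)\ge2$ and a given even order $n\ge2p(G)$.

The construction in Theorem~\ref{th:design} uses knowledge of the whole digraph. We do not know whether weights with the same guarantee can be obtained from a simple local update rule. The constants have not been optimized, and it remains open which digraphs of a given order have the largest optimal convergence time.

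\end{document}
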